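# Nodal Domains and the Uniqueness of Maximum Variance Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum variance unfolding (MVU) embeds data by spreading them as far apart as local Lipschitz constraints allow. Arias-Castro and Pelletier showed that its output approaches the solution set of a continuum problem. They identified this set for manifolds isometric to a convex domain and left the general case open. We prove that the solution is unique up to rigid motion on every smooth compact surface of genus zero, for every metric, every positive density and any number of holes. The sample Gram matrix therefore has a single limit. The main tool is a nodal domain theorem that requires neither ellipticity nor any regularity of the solution beyond the Lipschitz constraint. Uniqueness can fail if the boundary has a corner, and on smooth manifolds of every dimension at least four. For simply connected flat surfaces we also give the solution in closed form, with a rate of convergence.

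## 1 Introduction

Manifold learning seeks low-dimensional coordinates for data that lie on a curved subset of a high-dimensional space. MVU [1] is one of its standard methods. It maximises the variance of an embedding subject to the condition that neighbouring points do not move apart. This is a semidefinite program in the Gram matrix of the embedding.

An embedding can only be interpreted if it is reproducible. Two large samples from one distribution should give nearly the same picture, and so should two solvers run on one sample. For MVU this does not follow from convexity, because the objective is linear in the Gram matrix. On a star graph, for example, every balanced arrangement of the edges is optimal.

Arias-Castro and Pelletier [2] identified the large-sample problem: maximise the variance over all 1-Lipschitz maps on the manifold. They proved that the sample embedding approaches the *set* of solutions. If the manifold is isometric to a convex domain, this set consists of rigid copies of the domain. They left open both the description of the solution set in general and the speed at which the embedding converges. In particular, their theory does not decide whether MVU has a single limit on a Swiss roll with holes.

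The contributions are the following.

1. We prove that continuum MVU has exactly one solution, up to rigid motion, on every smooth compact surface of genus zero (Theorem 5.3). This covers all smooth planar domains and all curved spheres, with or without holes. The sample Gram matrix converges uniformly to that of the solution (Theorem 6.1).
2. We prove two structural results that hold more widely. On any manifold, all solutions place a given point at the same distance from the mean (Theorem 3.3). On any surface, a hyperplane through the mean that does not contain the embedding divides the surface into exactly two connected pieces (Theorem 4.1).
3. We show that uniqueness fails on an L-shaped polygon, where there are even solutions of infinite rank. It also fails on certain flat tori of dimension at least four (Section 5.3).
4. For simply connected flat surfaces, convex or not, we compute the solution and bound the error of the sample embedding (Theorems 6.2 and 6.3).

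Section 2 reviews earlier work, and Section 3 sets up the continuum problem. Section 4 proves the nodal theorem, from which Section 5 deduces uniqueness. Section 6 treats finite samples, and Section 7 lists the cases that remain open.

### 1.1 Notation and Assumptions

Unless stated otherwise, $M$ is a compact connected smooth Riemannian manifold with smooth, possibly empty, boundary. Its intrinsic distance is $d$. The probability measure $\mu$ has a density that is positive almost everywhere. A surface has *genus zero* if it is diffeomorphic to a subsurface of $S^2$.

A map $f\colon M\to\ell^2$ is *short* if it is 1-Lipschitz for $d$, and *centred* if $\int f\,d\mu=0$. Its *rank* is the dimension of the span of $f(M)$. Its variance is
$$\operatorname{Var}(f)=\tfrac12\iint|f(x)-f(y)|^2\,d\mu\,d\mu=\min_c\int|f-c|^2\,d\mu .$$

Let $SM$ be the unit tangent bundle with its volume measure. For a Lipschitz map $g$, write $\delta g(x,\theta)$ for its derivative at $x$ in the direction $\theta$. This exists almost everywhere by Rademacher's theorem, and $\operatorname{ess\,sup}|\delta g|=\operatorname{Lip}(g)$. The product and chain rules hold almost everywhere, and $\delta g=0$ almost everywhere on each level set of $g$.

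## 2 Related Work

**Consistency of MVU.** Paprotny and Garcke [3] related MVU to shortest-path distances and studied convex domains. The continuum limit is due to [2], which also gives non-convex domains that MVU does not recover. Arias-Castro, Javanmard and Pelletier [4] bounded the error of the embedding in the convex case. As in [2], we use the version of MVU with inequality constraints.

**Duality and rank.** On a finite graph, MVU is dual to maximising the spectral gap of a weighted Laplacian [5]. Göring, Helmberg and Wappler [6] used this to show that some solution has rank at most the tree-width plus one. Nayatani [7] formulated the dual pair on closed manifolds and solved it for flat two-dimensional tori and left-invariant metrics on $SU(2)$. His examples show that the optimal operator can be degenerate. Lemma 3.4 below is a Hahn–Banach form of this duality.

**Nodal domains.** For an elliptic operator, Courant's theorem gives exactly two nodal domains for the first non-constant eigenfunction. Cheng [8] deduced that its multiplicity on $S^2$ is at most three. Both statements can fail for degenerate operators, so they cannot be applied to the dual of MVU.

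Our proof adapts several known ideas. Lemmas 4.3 and 4.5 are continuous analogues of van der Holst's argument for graphs [9]. Section 4.3 combines a monotonicity formula like that for stationary varifolds [10] with the quadratic inequality behind Kirszbraun's theorem [11]. Lemma 5.1 is a continuous analogue of a planarity bound in [12]. Its proof uses the Borsuk–Ulam theorem, in the spirit of [13], with the constraint method of [14]. The exclusion of a quadric in Theorem 5.3 corresponds to the strong Arnold property of a graph matrix, as in [15].

We are not aware of an earlier uniqueness theorem for MVU that covers arbitrary metrics and densities on a surface.

## 3 Unfoldings and Their Multiplier

This section defines the continuum problem and proves the facts that hold in every dimension.

**Definition 3.1** ([2, 7]). Let $V$ be the supremum of $\operatorname{Var}(f)$ over short maps $f\colon M\to\ell^2$. An *unfolding* is a centred short map with variance $V$. Two centred maps are *congruent* if they have the same Gram kernel $K_f(x,y)=\langle f(x),f(y)\rangle$.

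Congruent maps differ by a linear isometry between their spans. The target is $\ell^2$ because the semidefinite program does not restrict the rank.

**Lemma 3.2.** *An unfolding exists. If $f$ and $g$ are unfoldings, then so is $(f,g)/\sqrt2$.*

*Proof.* The Gram kernels of centred short maps are exactly the continuous positive semidefinite kernels satisfying
$$K(x,x)+K(y,y)-2K(x,y)\le d(x,y)^2,\qquad \iint K\,d\mu\,d\mu=0. \tag{1}$$
A centred short map has $|f|\le\operatorname{diam}M$, so these kernels are uniformly bounded and equi-Lipschitz. They form a compact convex subset of $C(M\times M)$. On this set the variance is the continuous linear functional $\int K(x,x)\,d\mu$. Both claims follow. ∎

**Theorem 3.3.** *Any two unfoldings $f$ and $g$ satisfy $|f(x)|=|g(x)|$ for all $x\in M$.*

*Proof.* Let $X$ be a smooth vector field with compact support in the interior of $M$, and let $\Phi_t$ be its flow. We move the two unfoldings in opposite directions:
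$$h_t=(f\circ\Phi_t,\;g\circ\Phi_{-t})/\sqrt2 .$$
For unit tangent vectors $\theta$ the first-order terms cancel, and
$$\tfrac12\big(|D\Phi_t\theta|^2+|D\Phi_{-t}\theta|^2\big)\le1+Ct^2 .$$
Hence $\operatorname{Lip}(h_t)^2\le1+Ct^2$. The mean of $h_t$ is $O(t)$, so
$$\int|h_t|^2\,d\mu\le V+O(t^2).$$

The left side equals $V$ at $t=0$. By Rademacher's theorem and dominated convergence it is differentiable there, with derivative $\frac12\int X(|f|^2-|g|^2)\,d\mu$. This derivative must vanish for every $X$. Thus the Lipschitz function $|f|^2-|g|^2$ has zero gradient almost everywhere and is constant. Its integral is $V-V=0$. ∎

**Lemma 3.4.** *There is a positive linear functional $\Lambda$ on $L^\infty(SM)$ with $\Lambda(1)=V$ such that*
$$q(g):=\Lambda(|\delta g|^2)-\operatorname{Var}(g)\ge0 \tag{2}$$
*for every Lipschitz $g\colon M\to\ell^2$. For every unfolding $f$, every such $g$ and every $\psi\in L^\infty(SM)$,*
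$$\Lambda(\psi|\delta f|^2)=\Lambda(\psi),\qquad \Lambda(\langle\delta f,\delta g\rangle)=\int\langle f,g\rangle\,d\mu. \tag{3}$$

*Proof.* Define
$$p(\psi)=\inf_g\Big\{V\operatorname{ess\,sup}\big(\psi+|\delta g|^2\big)-\operatorname{Var}(g)\Big\},$$
where $g$ ranges over Lipschitz maps into $\ell^2$. Since $\operatorname{Var}(g)\le V\operatorname{Lip}(g)^2$,
$$-V\|\psi\|_\infty\le p(\psi)\le V\operatorname{ess\,sup}\psi .$$
Rescaling $g$ shows that $p$ is positively homogeneous. Taking direct sums shows that it is subadditive.

The Hahn–Banach theorem gives a linear functional $\Lambda\le p$. The upper bound on $p$ implies that $\Lambda$ is positive and that $\Lambda(1)=V$. Also $p(-|\delta g|^2)\le-\operatorname{Var}(g)$, which gives (2).

For an unfolding, $V\le\Lambda(|\delta f|^2)\le\Lambda(1)=V$. So $\Lambda$ vanishes on the non-negative function $1-|\delta f|^2$, which gives the first identity in (3). Moreover, the non-negative quadratic form $q$ vanishes at $f$. Its bilinear form therefore vanishes on every pair $(f,g)$, which is the second identity. ∎

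The functional $\Lambda$ need not be countably additive. We use only its linearity and positivity, which imply the Cauchy–Schwarz inequality.

## 4 A Nodal Theorem for Unfoldings

In this section $M$ is a surface of any genus.

**Theorem 4.1.** *Let $f$ be an unfolding and $v$ a unit vector such that $u=\langle f,v\rangle$ is not identically zero. Then $\{u>0\}$ is non-empty and connected.*

The function $u$ has mean zero, so it takes both signs. By (3),
$$\Lambda(\delta u\,\delta\varphi)=\int u\varphi\,d\mu\quad\text{for every Lipschitz }\varphi\colon M\to\mathbb R. \tag{4}$$

We first show that all nodal domains send the same flux through the zero set of $u$. If there are three domains, topology forces this flux to have an atom. A local computation then excludes the atom.

### 4.1 The flux of a nodal domain

**Definition 4.2.** A *nodal domain* is a connected component $A$ of $\{u\ne0\}$. Put $u_A=|u|\mathbf 1_A$ and $m_A=\int u_A\,d\mu>0$. The *flux* of $A$ is the functional
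$$\ell_A(\varphi)=\frac1{m_A}\Big(\int u_A\varphi\,d\mu-\Lambda(\delta u_A\,\delta\varphi)\Big).$$
A point $z$ is *accessible* from $A$ if there is a continuous path $\gamma\colon[0,1]\to M$ with $\gamma([0,1))\subset A$ and $\gamma(1)=z$.

Every path that leaves $A$ meets $\{u=0\}$, so $u_A$ is 1-Lipschitz. Almost everywhere $\delta u_A=\pm\mathbf 1_A\delta u$, where the sign is that of $u$ on $A$.

**Lemma 4.3.** *All nodal domains have the same flux on Lipschitz functions on $M$.*

*Proof.* Testing (4) with $u_A$ gives $\Lambda((\delta u_A)^2)=\int u_A^2\,d\mu$. If $B$ is another nodal domain, then $u_Au_B=0$, and $\delta u_A\,\delta u_B=0$ almost everywhere. The function
$$w=u_A/m_A-u_B/m_B$$
has mean zero, and hence $q(w)=0$. Since $q\ge0$, it follows that $\Lambda(\delta w\,\delta\varphi)=\int w\varphi\,d\mu$ for every Lipschitz $\varphi$. This says that $\ell_A=\ell_B$. ∎

**Lemma 4.4.** *The common flux is integration against a Borel probability measure $\nu$ on $\{u=0\}$. For each nodal domain $A$, $\nu$-almost every point is accessible from $A$.*

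*Proof.* Replacing $v$ by $-v$ if necessary, assume $u>0$ on $A$. Give $A$ its own length metric, which agrees locally with $d$. Let $\widehat A$ be the completion, and let $\pi\colon\widehat A\to M$ be the 1-Lipschitz extension of the inclusion. The formula for $\ell_A(\varphi)$ involves only values on $A$. It therefore makes sense for bounded Lipschitz functions $\varphi$ on $\widehat A$.

For $0<\varepsilon<1$ and continuous $\varphi$, put
$$\nu_\varepsilon(\varphi)=\frac1{\varepsilon m_A}\Lambda\big(\mathbf 1_{\{\varepsilon<u_A<2\varepsilon\}}(\delta u)^2\varphi\big).$$
By the Riesz theorem, this is a finite measure on the compact set $\{\varepsilon\le u_A\le2\varepsilon\}\subset A$.

Let $\chi=\min\{1,(u_A/\varepsilon-1)_+\}$, which has compact support in $A$. If $\varphi$ is bounded and Lipschitz on $\widehat A$, then $\chi\varphi$, extended by zero, is Lipschitz on $M$. Testing (4) with it gives
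$$m_A\nu_\varepsilon(\varphi)=\int\chi u_A\varphi\,d\mu-\Lambda(\chi\,\delta u_A\,\delta\varphi).$$
Testing (4) with $\min\{u_A,2\varepsilon\}$ gives
$$\Lambda\big(\mathbf 1_{\{0<u_A<2\varepsilon\}}(\delta u)^2\big)\le2\varepsilon m_A.$$
By Cauchy–Schwarz, $\Lambda((1-\chi)|\delta u_A|)\le\sqrt{2\varepsilon m_AV}$. Also $(1-\chi)u_A\le2\varepsilon$. Therefore
$$|\nu_\varepsilon(\varphi)-\ell_A(\varphi)|\le C\sqrt\varepsilon\,\big(\|\varphi\|_\infty+\operatorname{Lip}_{\widehat A}(\varphi)\big),$$
with $C$ independent of $\varphi$ and $\varepsilon$.

In particular $\nu_\varepsilon(1)\to\ell_A(1)=1$, and the normalised measures are Cauchy in the bounded-Lipschitz metric. The probability measures on a complete separable metric space are complete in this metric [16, Section 11.5]. So $\nu_\varepsilon$ converges to a probability measure $\widehat\nu$ on $\widehat A$, and $\nu=\pi_*\widehat\nu$ represents $\ell_A$ on $M$. By Lemma 4.3, $\nu$ does not depend on $A$. Since $\nu_\varepsilon(|u|)\le2\varepsilon\nu_\varepsilon(1)$, it is concentrated on $\{u=0\}$.

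Every point of $\widehat A$ is the end of a path in $A$ of finite length, obtained by joining the terms of a rapidly converging sequence. Its image under $\pi$ is thus accessible. Finally, $\widehat\nu$ is concentrated on a $\sigma$-compact set. The image of that set is a Borel set of accessible points with full $\nu$-measure. ∎

### 4.2 Three nodal domains force an atom

**Lemma 4.5.** *If $u$ has at least three nodal domains, then $\nu$ has an atom.*

*Proof.* Let $A,B,C$ be distinct nodal domains, and suppose that $\nu$ has no atom. By Lemma 4.4, for any $k$ there are distinct zeros $z_1,\dots,z_k$ of $u$ that are accessible from all three.

Join a point of $A$ to $z_1$ by an arc in $A\cup\{z_1\}$. For $j=2,\dots,k$, add an arc in $A\cup\{z_j\}$ that runs from $z_j$ to its first contact with the arcs already chosen. This gives a tree that has the $z_j$ as leaves and otherwise lies in $A$. Do the same in $B$ and in $C$. The three trees meet only at the $z_j$, so their union is an embedded graph with a $K_{3,k}$ minor.

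Cap the boundary circles of $M$ to obtain a closed surface, with Euler characteristic $\chi_0$. A minor of an embedded graph also embeds, so Euler's formula for bipartite graphs gives $3k\le2(k+3-\chi_0)$. This is false for large $k$. ∎

### 4.3 Excluding the atom

*Proof of Theorem 4.1.* Suppose $\{u>0\}$ has two distinct components $A$ and $B$. There is also a negative nodal domain. By Lemma 4.5, there is a point $z$ with $u(z)=0$ and $a=\nu(\{z\})>0$. The point $z$ may lie on $\partial M$. Away from $z$, define
$$r=d(\cdot,z),\qquad N=\frac{f-f(z)}r,\qquad T=\delta r\,\delta f,\qquad e=1-\langle N,T\rangle .$$
Since $|N|\le1$ and $|T|\le1$,
$$|N-T|^2\le2e,\qquad 0\le1-|N|^2\le2e. \tag{5}$$

*Step 1: monotonicity.* Put
$$\Theta(\rho)=\rho^{-1}\Lambda(\mathbf 1_{\{r<\rho\}}),\qquad \eta(\rho)=\|f\|_\infty\,\mu(r<\rho).$$
Then $\eta(\rho)\to0$ as $\rho\to0$. For $0<s<\rho$, consider
$$g=\kappa\cdot(f-f(z)),\qquad \kappa=\Big(\frac1{\max\{r,s\}}-\frac1\rho\Big)_+ .$$
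This map is Lipschitz and satisfies $|g|\le\mathbf 1_{\{r<\rho\}}$. Almost everywhere,
$$\langle\delta f,\delta g\rangle=\kappa|\delta f|^2-\mathbf 1_{\{s\le r<\rho\}}\frac{1-e}r .$$
The two identities in (3) now give
$$\Big|\Theta(s)-\Theta(\rho)+\Lambda\big(\mathbf 1_{\{s\le r<\rho\}}\,e/r\big)\Big|\le\eta(\rho). \tag{6}$$
As $e\ge0$, we obtain $\Theta(s)\le\Theta(\rho)+\eta(\rho)$. Taking the upper limit in $s$ and then the lower limit in $\rho$ shows that $\Theta$ has a finite limit at $0$.

Define
$$\Lambda_\rho(\psi)=\rho^{-1}\Lambda(\mathbf 1_{\{\rho/2\le r<\rho\}}\psi).$$
Then $\Lambda_\rho(1)$ stays bounded as $\rho\to0$. Taking $s=\rho/2$ in (6) gives $\Lambda_\rho(e)\to0$. By (5) and Cauchy–Schwarz,
$$\Lambda_\rho(|N-T|)\to0,\qquad\Lambda_\rho(1-|N|^2)\to0. \tag{7}$$

*Step 2: balance and flux.* Let $\varphi_\rho=\min\{\frac12,(1-r/\rho)_+\}$. Its derivative is
$$\delta\varphi_\rho=-\rho^{-1}\mathbf 1_{\{\rho/2\le r<\rho\}}\delta r.$$
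Testing (3) with $\varphi_\rho b$, for a unit vector $b$, gives
$$|\Lambda_\rho(\langle T,b\rangle)|\le\eta(\rho).$$
The definition of the flux gives
$$\Lambda_\rho(\mathbf 1_A\langle T,v\rangle)=m_A\int\varphi_\rho\,d\nu-\int u_A\varphi_\rho\,d\mu\;\longrightarrow\;\frac{m_Aa}2,$$
and likewise for $B$.

By (7), replacing $T$ by $N$ changes these expressions by $o(1)$, uniformly in $b$. Moreover $\mathbf 1_A\langle N,v\rangle=u_A/r$, which is continuous away from $z$. Let $\lambda_\rho$ be the Borel measure on $\{\rho/2\le r\le\rho\}$ that represents $\Lambda_\rho$ on continuous functions of $x$. Its mass is bounded, and
$$\int N\,d\lambda_\rho\to0,\qquad\int\frac{u_A}r\,d\lambda_\rho\to\frac{m_Aa}2,\qquad\int\frac{u_B}r\,d\lambda_\rho\to\frac{m_Ba}2. \tag{8}$$
The first limit holds in norm.

*Step 3: pairwise distances.* The reflected map $\tilde f=f-2u_Av$ is Lipschitz, and $|\delta\tilde f|=|\delta f|$ almost everywhere. So it is short. Consequently, for all $x,y\in M$,
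$$|f(x)-f(y)|^2+4u_A(x)u_B(y)\le d(x,y)^2. \tag{9}$$
Indeed, for $x\in A$ and $y\in B$ the left side is $|\tilde f(x)-\tilde f(y)|^2$. For all other pairs its second term vanishes.

Choose a chart $\xi$ from a neighbourhood of $z$ onto a disc or half-disc, with $\xi(z)=0$, in which the metric is Euclidean at $z$. Both model sets are convex. Hence $d(x,y)=(1+O(\rho))|\xi(x)-\xi(y)|$ for points within distance $\rho$ of $z$. Writing the arguments as subscripts, we have
$$d(x,y)^2=r_x^2+r_y^2-2\langle\xi_x,\xi_y\rangle+O(\rho^3).$$
Substitute this and $f(x)-f(y)=r_xN_x-r_yN_y$ into (9), and divide by $r_xr_y$. For $r_x,r_y\in[\rho/2,\rho]$ the result is
$$4\frac{u_A(x)}{r_x}\frac{u_B(y)}{r_y}\le2(1-|N_x|^2)+2(1-|N_y|^2)+2\langle N_x,N_y\rangle-2\Big\langle\frac{\xi_x}{r_x},\frac{\xi_y}{r_y}\Big\rangle+O(\rho).$$

Integrate against $\lambda_\rho\otimes\lambda_\rho$ and let $\rho\to0$. By (8), the left side tends to $m_Am_Ba^2>0$. By (7) and (8), the first three terms on the right tend to zero. The fourth integrates to $-2\big|\int(\xi/r)\,d\lambda_\rho\big|^2\le0$. This is a contradiction. ∎

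## 5 Uniqueness on Surfaces of Genus Zero

By Theorem 3.3, the direct sum of two unfoldings lies on a quadric cone. We show that this direct sum has rank at most three, and that the nodal theorem rules out every non-trivial quadric cone in that dimension. The rank bound is needed for *every* unfolding. The existence of one unfolding of low rank would not suffice.

### 5.1 The rank of an arbitrary unfolding

**Lemma 5.1.** *Let $M$ have genus zero and let $F\colon M\to\mathbb R^4$ be continuous. Then for some $v\in S^3$ the set $U_v=\{\langle F,v\rangle>0\}$ is empty or disconnected.*

*Proof.* Suppose every $U_v$ is non-empty and connected. By compactness, there is $c>0$ with $\max_M\langle F,v\rangle\ge3c$ for all $v$.

We claim that there is $\tau>0$ such that, for every $v$, any two points of $\{\langle F,v\rangle\ge2c\}$ are joined by a piecewise smooth path in $\{\langle F,v\rangle>\tau\}$. For a fixed $v_0$, the compact set $\{\langle F,v_0\rangle\ge c\}$ lies in a compact connected set $K\subset U_{v_0}$. For $v$ near $v_0$, the set $K$ contains $\{\langle F,v\rangle\ge2c\}$, and $\langle F,v\rangle$ has a uniform positive lower bound on $K$. A finite cover of $S^3$ proves the claim.

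Fix $0<\varepsilon<1$ with $2\varepsilon\|F\|_\infty<\min\{c,\tau\}$. Choose $a_1,\dots,a_k\in S^3$ so that every $v\in S^3$ is at distance less than $\varepsilon$ from one of them. After a generic perturbation, for any disjoint triples $\{i,j,l\}$ and $\{i',j',l'\}$, the vectors
$$a_i-a_j,\quad a_i-a_l,\quad a_{i'}-a_{j'},\quad a_{i'}-a_{l'}$$
are linearly independent.

Let $I(v)$ be the set of indices maximising $\langle v,a_i\rangle$. The sets $I(v)$ and $I(-v)$ are disjoint. They cannot both have three or more elements, since $v$ would then be orthogonal to four independent vectors.

For $\zeta>0$, define a continuous probability vector $t(v)$ by
$$t_i(v)\propto\Big(\langle v,a_i\rangle-\max_j\langle v,a_j\rangle+\zeta\Big)_+,$$
and let $J(v)$ be its support. If $v_n\to v$ and $\zeta_n\to0$, the corresponding supports eventually lie in $I(v)$. By compactness, we can therefore fix $\zeta$ so small that, for all $v$,
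$$|a_i-v|<\varepsilon\ \text{ for }i\in J(v),\qquad\min\{|J(v)|,|J(-v)|\}\le2. \tag{10}$$

Choose $x_i\in M$ with $\langle F(x_i),a_i\rangle\ge3c$. Whenever $i<j$ and $|a_i-a_j|<2\varepsilon$, the claim gives a path $\gamma_{ij}$ from $x_i$ to $x_j$ in $\{\langle F,a_i\rangle>\tau\}$. These finitely many points and paths miss a point of $S^2$, so we may regard them as lying in $\mathbb R^2$.

Map the vertices of the probability simplex to the $x_i$ and the relevant edges along the $\gamma_{ij}$. By Tietze's theorem, this extends to a continuous map $\phi$ from the whole simplex to $\mathbb R^2$. The choice of $\varepsilon$ ensures that
$$|J(v)|\le2\quad\Longrightarrow\quad\phi(t(v))\in U_v .$$

Let $\beta(v)$ be the third largest entry of $t(v)$. By the Borsuk–Ulam theorem, the map $v\mapsto(\phi(t(v)),\beta(v))\in\mathbb R^3$ takes the same value at some pair $\pm v$. By (10), one of $\beta(v)$ and $\beta(-v)$ is zero, so both are. Thus $\phi(t(v))=\phi(t(-v))$ lies in $U_v\cap U_{-v}$, which is empty. ∎

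**Corollary 5.2.** *Every unfolding of a surface of genus zero has rank at most three.*

*Proof.* Otherwise, project it orthogonally onto a four-dimensional subspace of its span. By Theorem 4.1 every $U_v$ is non-empty and connected, contrary to Lemma 5.1. ∎

### 5.2 The uniqueness theorem

**Theorem 5.3.** *Let $M$ be a compact connected smooth Riemannian surface of genus zero, with smooth or empty boundary. Let $\mu$ have an almost everywhere positive density. Then any two unfoldings are congruent.*

*Proof.* Let $f$ and $g$ be unfoldings. By Lemma 3.2 and Corollary 5.2, $F=(f,g)/\sqrt2$ is an unfolding whose image spans a space $W$ of dimension at most three. Let $Q$ be the restriction to $W$ of the quadratic form $(y,y')\mapsto|y|^2-|y'|^2$. By Theorem 3.3,
$$Q(F(x))=0\quad\text{for all }x\in M.$$
If $Q=0$ on $W$, polarisation gives $K_f=K_g$, as required.

Suppose $Q\ne0$. After changing its sign if necessary, its signature is $(j,0)$ with $j\ge1$, or $(1,1)$, or $(2,1)$. Write $Q$ as a signed sum of squares of independent linear forms. Composed with $F$, these forms become linearly independent functions of mean zero. Theorem 4.1 applies to each non-trivial linear combination of them.

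*Signature $(j,0)$.* A sum of squares of independent functions vanishes identically, which is impossible.

*Signature $(1,1)$.* We have $u_1^2=w^2$. The function $w$ has no zero on either of the connected sets $\{u_1>0\}$ and $\{u_1<0\}$, so it has constant sign on each. Hence $w=\pm u_1$ or $w=\pm|u_1|$. The first alternative contradicts independence. The second contradicts $\int w\,d\mu=0$.

*Signature $(2,1)$.* We have $u_1^2+u_2^2=w^2$. For $b\in S^1$, the set $\{b_1u_1+b_2u_2>0\}$ is non-empty and connected, and $w$ has no zero on it. Let $s(b)$ be the sign of $w$ on this set. A given point of the set remains in it when $b$ is changed slightly. So $s$ is locally constant, and hence constant on $S^1$. These sets cover $\{w\ne0\}$. Thus $w$ has only one sign, which again contradicts $\int w\,d\mu=0$. ∎

In [2] the target is the ambient space $\mathbb R^p$. The unfolding fits in $\mathbb R^3$, so Theorem 5.3 also gives uniqueness in that formulation whenever $p\ge3$.

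### 5.3 The limits of uniqueness

Step 3 of Section 4.3 uses the fact that $M$ is infinitesimally a convex Euclidean set. A single re-entrant corner can destroy the conclusion.

**Proposition 5.4.** *The polygon $[-1,2]^2\setminus(0,2]^2$, with its intrinsic distance and uniform measure, has unfoldings of rank two and unfoldings of infinite rank.*

*Proof.* Use polar coordinates $(r,\vartheta)$ at the origin, with $\vartheta\in[-3\pi/4,3\pi/4]$ measured from the direction $(-1,-1)$. The polygon is star-shaped about the origin. So every short map $f$ has
$$\operatorname{Var}(f)\le\int|f-f(0)|^2\,d\mu\le\int r^2\,d\mu .$$
For an odd 1-Lipschitz function $\phi$, the map $r(\cos\phi(\vartheta),\sin\phi(\vartheta))$ is short. Its second coordinate has mean zero by symmetry. It is therefore an unfolding as soon as $\int r\cos\phi(\vartheta)\,d\mu=0$.

Each Cartesian coordinate has Lebesgue integral $1/2$ over the polygon, so $\int r\cos\vartheta\,d\mu<0$. Put
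$$\phi(\vartheta)=s\operatorname{sgn}(\vartheta)(|\vartheta|-\varepsilon)_+ .$$
For small $\varepsilon>0$, the integral of $r\cos\phi$ is positive at $s=0$ and negative at $s=1$. Some $s\in(0,1)$ thus gives an unfolding $f_\varepsilon$ of rank two.

The function $\sin\phi$ fails to be differentiable exactly at $\pm\varepsilon$. For distinct small $\varepsilon_1,\varepsilon_2,\dots$, the second coordinates of the maps $f_{\varepsilon_j}$ are therefore linearly independent. Hence $(2^{-j/2}f_{\varepsilon_j})_{j\ge1}$ is an unfolding of infinite rank. ∎

Smoothness alone is not sufficient either. The next example restates the known non-rigidity of minimal immersions of flat four-dimensional tori by first eigenfunctions [17].

**Proposition 5.5.** *For every $m\ge4$, some flat $m$-dimensional torus with uniform measure has non-congruent unfoldings.*

*Proof.* Let $\Gamma\subset\mathbb R^m$ be the lattice generated by $e_i\pm e_j$ for $i<j\le4$ and by $\sqrt2e_j$ for $j>4$. Its shortest non-zero vectors have squared length two. Take the flat torus whose characters are $e^{i\langle k,x\rangle}$, $k\in\Gamma$. Its spectral gap is two, so the Poincaré inequality gives $V\le m/2$.

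If $k_1,\dots,k_m\in\Gamma$ are orthogonal and have squared length two, then $(e^{i\langle k_j,x\rangle}/\sqrt2)_{j\le m}$ is short and centred, with variance $m/2$. Apply this to $\{e_1\pm e_2,\,e_3\pm e_4\}$ and to $\{e_1\pm e_3,\,e_2\pm e_4\}$, each completed by the vectors $\sqrt2e_j$, $j>4$. The two Gram kernels have different Fourier supports. ∎

## 6 Convergence of the Sample Embedding

Let $M\subset\mathbb R^p$ be a smoothly embedded compact surface of genus zero, with the induced metric. Let $x_1,\dots,x_n$ be independent samples from $\mu$, with empirical measure $\mu_n$ and covering radius $h_n=\max_x\min_id(x,x_i)$. For a radius $r_n$, MVU maximises $\frac1n\sum_i|y_i|^2$ over $y_1,\dots,y_n\in\ell^2$, subject to
$$\sum_iy_i=0,\qquad |y_i-y_j|\le|x_i-x_j|\quad\text{whenever }|x_i-x_j|\le r_n .$$
We assume that $r_n\to0$ and that $h_n/r_n\to0$ almost surely. Constants $C$ in this section depend only on $M$ and $\mu$.

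### 6.1 A single limit

**Theorem 6.1.** *Let $f$ be the unfolding of $M$. Almost surely, for every choice of sample maximisers,*
$$\max_{i,j\le n}\big|\langle y_i,y_j\rangle-\langle f(x_i),f(x_j)\rangle\big|\to0 .$$

*Proof.* We follow the compactness argument of [2], with Gram kernels in place of maps. Let $n$ be so large that $4h_n\le r_n\le1$.

Divide a shortest path from $x_i$ to $x_j$ into at most $1+2\operatorname{diam}(M)/r_n$ pieces of length at most $r_n/2$. Move the division points to their nearest samples. Consecutive samples are then within $r_n$ of each other, and each step has grown by at most $2h_n$. Define $f_n(x)=y_i$, where $x_i$ is the sample nearest to $x$, with ties broken by index. Summing the constraints gives
$$|f_n(x)-f_n(y)|\le d(x,y)+Ch_n/r_n. \tag{11}$$

Conversely, smoothness gives $d(x,y)\le(1+Cr_n)|x-y|$ whenever $|x-y|\le r_n$. So the points $f(x_i)/(1+Cr_n)$ are feasible after centring, and
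$$\operatorname{Var}_{\mu_n}(f_n)\ge\operatorname{Var}_{\mu_n}(f)-Cr_n. \tag{12}$$

By (11) and centring, the kernels $K_{f_n}$ are uniformly bounded and asymptotically equicontinuous. Every subsequence therefore has a further subsequence that converges uniformly to a continuous positive semidefinite kernel $K$. Almost surely $\mu_n\to\mu$ weakly. Hence $K$ satisfies (1), and (12) gives $\int K(x,x)\,d\mu\ge V$. By Theorem 5.3, $K=K_f$. ∎

### 6.2 Simply connected flat surfaces

Now suppose that $M$ is isometric to a simply connected compact planar domain with smooth boundary. For the purposes of the next theorem, identify $M$ with that domain.

We use two published facts. The space $(M,d)$ is CAT(0) [18], and its shortest paths are $C^1$ [19]. Let $b$ minimise $\int d(b,x)^2\,d\mu(x)$. Let $t\mapsto c_t(x)$, $t\in[0,1]$, be the constant-speed shortest path from $b$ to $x$, and let $\log_b(x)\in\mathbb R^2$ be its initial velocity. Passing to the tangent cone at a barycentre is a standard device in CAT(0) geometry; see [20].

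**Theorem 6.2.** *The point $b$ is interior, and the unfolding is $\log_b$. The unfolding is a rigid copy of $M$ if and only if $M$ is star-shaped about the Euclidean mean of $\mu$.*

*Proof.* Write $f=\log_b$, so that $|f|=d(b,\cdot)$. The CAT(0) inequality gives $d(c_t(x),c_t(y))\le t\,d(x,y)$. Dividing by $t$ and letting $t\to0$ shows that $f$ is short.

The mean $w=\int f\,d\mu$ lies in the tangent cone at $b$, which is a plane or a closed half-plane. Choose $b_t\in M$ with $b_t=b+tw+o(t)$. Passing through $c_t(x)$ gives
$$d(b_t,x)\le|f(x)|+t\big(|f(x)-w|-|f(x)|\big)+o(t).$$
Also $|d(b_t,x)-d(b,x)|\le Ct$ uniformly in $x$. The minimality of $b$ and Fatou's lemma give
$$0\le\int2|f|\big(|f-w|-|f|\big)\,d\mu\le\int\big(|f-w|^2-|f|^2\big)\,d\mu=-|w|^2 .$$
So $f$ is centred. Every short $g$ satisfies
$$\operatorname{Var}(g)\le\int|g-g(b)|^2\,d\mu\le\int d(b,x)^2\,d\mu=\operatorname{Var}(f), \tag{13}$$
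and hence $f$ is the unfolding.

If $b$ were on the boundary, $f$ would take values in a closed half-plane. On an open disc in $M$ tangent to the boundary at $b$, it would equal $x-b$ and lie strictly inside that half-plane. This contradicts $w=0$.

Let $\bar x$ be the Euclidean mean. If $M$ is star-shaped about $\bar x$, then (13) with $\bar x$ in place of $b$ shows that $x\mapsto x-\bar x$ is an unfolding. Conversely, if this map is congruent to $f$, then $|x-\bar x|=d(b,x)$ for all $x$. So $b=\bar x$, and all shortest paths from $b$ are segments. ∎

**Theorem 6.3.** *Let $f=\log_b$ and $\varepsilon_n=h_n/r_n+r_n+W_1(\mu_n,\mu)$, where $W_1$ is the Wasserstein distance for $d$. Whenever $\varepsilon_n\le1/4$, every sample maximiser satisfies*
$$\frac1{n^2}\sum_{i,j}\big|\langle y_i,y_j\rangle-\langle f(x_i),f(x_j)\rangle\big|\le C\sqrt{\varepsilon_n}.$$

*Proof.* Put
$$\Delta(x,y)=|f_n(x)-f_n(y)|^2-|f(x)-f(y)|^2 .$$
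By (11) and an optimal coupling, the integrals of $\Delta$ and of $|\Delta|$ change by at most $C\varepsilon_n$ when $\mu\otimes\mu$ is replaced by $\mu_n\otimes\mu_n$. So (12) gives
$$\iint\Delta\,d\mu\,d\mu\ge-C\varepsilon_n. \tag{14}$$
In particular, $G=f_n-f_n(b)$ satisfies $\int|G|^2\,d\mu\ge\int|f|^2\,d\mu-C\varepsilon_n$.

Fix $t\in(0,1)$ so small that $c_t(M)$ lies in a disc in $M$ centred at $b$. Then $d(c_t(x),c_t(y))=t|f(x)-f(y)|$. By (11),
$$\begin{aligned}|G(c_t(x))-tG(x)|^2&=(1-t)|G(c_t(x))|^2+t|G(c_t(x))-G(x)|^2-t(1-t)|G(x)|^2\\&\le t(1-t)\big(|f(x)|^2-|G(x)|^2\big)+C\varepsilon_n .\end{aligned}$$
Hence $\alpha(x)=|G(c_t(x))/t-G(x)|$ has $\int\alpha^2\,d\mu\le C\varepsilon_n$. Applying (11) to $c_t(x)$ and $c_t(y)$ gives
$$|G(x)-G(y)|\le|f(x)-f(y)|+\alpha(x)+\alpha(y)+C\varepsilon_n .$$

Both maps are bounded, so the positive part of $\Delta$ has integral at most $C\sqrt{\varepsilon_n}$. By (14), the same holds for $|\Delta|$, and therefore for its empirical average. Double centring converts squared distances into Gram matrices. The empirical mean of $f$ is $O(\varepsilon_n)$, and the claim follows. ∎

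If the density is bounded below, standard estimates give $h_n+W_1(\mu_n,\mu)=O(n^{-1/2}\log n)$ almost surely. The choice $r_n=n^{-1/4}$ then gives an error of order $n^{-1/8}$, up to a logarithmic factor. We do not claim that this exponent is optimal.

## 7 Conclusions and Future Work

On every smooth compact surface of genus zero, MVU has one large-sample limit, whatever the metric, the positive density or the number of holes. The proof rests on two facts: all unfoldings agree in norm at every point, and each non-zero coordinate of an unfolding has exactly two nodal domains. Corners in the boundary can destroy uniqueness, and so can dimension four or more.

We have not decided uniqueness for the remaining surfaces or for smooth manifolds of dimension three. Theorems 3.3 and 4.1 hold on all surfaces, so the missing step there is to exclude quadrics with at least two positive and two negative squares. A rate of convergence for surfaces with holes also remains open.
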